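# The Gaussian Pyramid and Lipschitz Images of the Wiener Space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gigli, Suzuki and Vincini showed that every pyramid in the sense of Gromov is the box closure of the set of metric measure spaces dominated by an extended metric measure space. For concentrated pyramids they showed that the closure is superfluous. We remove the closure in the basic non-concentrated case: the Gaussian pyramid consists exactly of the $1$-Lipschitz images of the Wiener space. Moreover, the Wiener space dominates every extended space whose pyramid lies in the Gaussian pyramid. The pyramid of any Gaussian product with bounded variances has an explicit representative with the same two properties. The proof rests on a compactness theorem in law for bounded sequences in the Gaussian Sobolev space.

We then study the finite-dimensional members of the Gaussian pyramid. In a member with full support, every nonempty open set of finite topological dimension contains a rectifiable set of positive measure. Hence Ahlfors regular members have integer dimension, and an absolutely continuous member on $\mathbb R^n$ has a density that is locally bounded below on a dense open subset of its support. In the other direction, every measure on $\mathbb R^n$ whose density with respect to the Gaussian is bounded above and below is a Lipschitz image of the Wiener space. No regularity of the density is needed; the constant depends on $n$ and on the bounds.

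## 1 Introduction

### 1.1 Background

**Pyramids and their representatives.** An *mm-space* is a complete separable metric space with a Borel probability measure. In an *emm-space* the distance may be infinite, and it need only be lower semicontinuous for a coarser Polish topology carrying the measure. We use the definitions of [GSV26]. Thus $Y\prec X$ means that some measure-preserving map $X\to Y$ is $1$-Lipschitz on a set of full measure, and $\mathcal P_X$ is the set of mm-spaces $Y\prec X$. We write $LX$ for $X$ with its distance multiplied by $L$.

A *pyramid* is a nonempty set of mm-spaces that is directed, downward closed for $\prec$, and closed for the box distance $\square$ [Gro99, Sh16]. By [GSV26], every pyramid equals $\overline{\mathcal P_X}^\square$ for some emm-space $X$. If $X$ is concentrated, that is, if its $1$-Lipschitz functions form a compact set modulo constants, then $\mathcal P_X$ is closed and $\mathcal P_Y\subset\mathcal P_X$ implies $Y\prec X$. Both proofs use this compactness, and closedness in general is left open there.

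**The Gaussian pyramid.** Let $\Gamma^n=(\mathbb R^n,\ell_2,\gamma_n)$ be the standard Gaussian space. Let $\mathbb W=(\mathbb R^\infty,\tau^\infty,\ell_2,\gamma)$ be the infinite product, which is isomorphic to every infinite-dimensional abstract Wiener space. The *Gaussian pyramid* is
$$\mathcal G:=\overline{\bigcup_n\mathcal P_{\Gamma^n}}^{\square}=\overline{\mathcal P_{\mathbb W}}^{\square},$$
where the second equality is from [GSV26, §3.4]. It is the limit of the spheres $\mathbb S^n(\sqrt n)$ [Shi17], and its variants arise as limits of ellipsoids and classical groups [KS20, CSUY26]. It is not concentrated. We address the following question:

> (Q) Is every member of $\mathcal G$ an actual image of $\mathbb W$, and what can such an image look like?

The obstacle to the first part is that approximating maps need not converge. For example, the $1$-Lipschitz functions $(x_1^2+\dots+x_n^2)^{1/2}-\sqrt n$ converge in law to $N(0,\frac12)$. Yet they tend weakly to zero in $L^2$, even after composition with arbitrary rotations.

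### 1.2 Main results

**Exact representation.** For a sequence $\sigma$ of positive numbers, put $X_\sigma=(\mathbb R^\infty,\tau^\infty,\ell_2,\bigotimes_iN(0,\sigma_i^2))$. Products carry the $\ell_2$-distance.

**Theorem 1.1.** *Let $Y$ be an emm-space.*

1. *$\mathcal P_Y\subset\mathcal G$ if and only if $Y\prec\mathbb W$. In particular,*
$$\mathcal G=\mathcal P_{\mathbb W}.$$
2. *Let $\sigma$ be bounded and $s=\limsup_i\sigma_i$. Then $\mathcal P_Y\subset\overline{\mathcal P_{X_\sigma}}^\square$ if and only if $Y\prec X_\sigma\times s\mathbb W$, where the second factor is omitted if $s=0$. In particular, $\overline{\mathcal P_{X_\sigma}}^\square=\mathcal P_{X_\sigma\times s\mathbb W}$.*

The factor $s\mathbb W$ cannot always be dropped, so $\mathcal P_X$ need not be closed for a general emm-space (Example 3.4).

**Compactness in law.** The Sobolev space $\mathbb D^{1,2}$ of $\mathbb W$ does not embed compactly in $L^2$. Theorem 1.1 comes from the following substitute, which we prove in a weighted form.

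**Theorem 1.2** (Theorem 3.3). *Let $f_n^j\in\mathbb D^{1,2}$, $j,n\in\mathbb N$, satisfy $\sup_n\|f_n^j\|_{\mathbb D^{1,2}}<\infty$ for every $j$. Suppose that the laws of $(f_n^j)_j$ converge weakly to a measure $\mu$ on $\mathbb R^\infty$. Then $\mu$ is the law of a family $(f^j)_j\subset\mathbb D^{1,2}$ with*
$$\|Df^j\|_{L^p}\le\limsup_n\|Df^j_n\|_{L^p}\qquad j\in\mathbb N,\quad 2\le p\le\infty .$$

**Rectifiability.** Once a member of $\mathcal G$ is given by a map, that map can be differentiated. Below, $\dim$ denotes topological dimension and $\mathcal H^k$ Hausdorff measure.

**Theorem 1.3.** *Let $(X,\mathsf d,\mathfrak m)$ be an mm-space with full support and more than one point, belonging to $L\mathcal G$ for some $L>0$. Let $U\subset X$ be nonempty and open, with $\dim U<\infty$. Then there are an integer $1\le k\le\dim U$ and a Borel set $R\subset U$, contained in a Lipschitz image of a ball of $\mathbb R^k$, such that $\mathfrak m(R)>0$ and $\mathfrak m|_R$ is equivalent to $\mathcal H^k|_R$.*

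Such sets may cover an arbitrarily small part of the total mass (Remark 5.3).

**Corollary 1.4.** *Let $X$ be as in Theorem 1.3.*

1. *If $X$ is Ahlfors $Q$-regular, then $Q=\dim U$ for every nonempty open $U$. In particular, $Q$ is an integer.*
2. *Suppose that $X\subset\mathbb R^n$ with the Euclidean distance, and that $\mathfrak m$ is absolutely continuous. Then every nonempty open subset of $X$ contains a Euclidean ball on which the density is essentially bounded below by a positive constant. Moreover, every a.e. Lipschitz $F:\mathbb W\to\mathbb R^n$ with law $\mathfrak m$ has an invertible Malliavin matrix with positive probability.*

**Bounded perturbations.** Corollary 1.4 requires local positivity of a density. No continuity is required, as the following transport version of the Holley–Stroock principle [HS87] shows.

**Theorem 1.5.** *For $n\in\mathbb N$ and $\Lambda\ge1$ there is $L=L(n,\Lambda)$ with the following property. Let $(X,\mathsf d,\mathfrak m)\prec\Gamma^n$ be an mm-space, and let $\mathfrak m'$ be a probability measure with $\Lambda^{-1}\mathfrak m\le\mathfrak m'\le\Lambda\mathfrak m$. Then*
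$$(X,\mathsf d,\mathfrak m')\prec L\mathbb W.$$

### 1.3 Some applications

**High-dimensional spheres.** By Theorem 1.1 and [Shi17], an mm-space is a $\square$-limit of spaces $X_n\prec\mathbb S^n(\sqrt n)$ if and only if it is a $1$-Lipschitz image of $\mathbb W$.

**Infinite-dimensional transport.** Uniform transport bounds pass to infinite-dimensional limits without any consistency or convergence of the maps.

**Corollary 1.6.** *Let $\mu$ be a Borel probability measure on $\mathbb R^\infty$. Suppose that each marginal $\mu_n$ on $(\mathbb R^n,\ell_2)$ is a weak limit of $1$-Lipschitz images of standard Gaussian measures. Then $(\mathbb R^\infty,\tau^\infty,\ell_2,\mu)\prec\mathbb W$.*

By Caffarelli's theorem [Caf00], this applies whenever each $\mu_n$ has a log-concave density with respect to $\gamma_n$. The measure $\mu$ may be singular with respect to $\gamma$.

**Spaces outside the Gaussian pyramid.** Corollary 1.4 excludes from every $L\mathcal G$ the three-dimensional Heisenberg nilmanifold with its Carnot–Carathéodory distance, for which $Q=4$. It also excludes the normalised Lebesgue measure of every nowhere dense compact set of positive volume. Among these sets are the carpets of [MTW13] that are Ahlfors regular and support a $(1,1)$-Poincaré inequality.

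### 1.4 Further remarks

**Related work on Gaussian polynomials.** Chaos elements with small contractions are asymptotically Gaussian [NuP05]. De and Servedio [DS14] decomposed Gaussian polynomials into such elements, and this was used for dimension reduction in [DMN17]. The closest result to Theorem 1.2 is due to Herry, Malicet and Poly [HMP24]: limits in law of Gaussian polynomials of bounded degree are again polynomial laws. Proposition 3.2 is an ultrapower form of these ideas. We also keep track of the gradient structure, which lets us pass to arbitrary Sobolev functions and retain pointwise gradient bounds.

**Related work on Lipschitz images.** Transport from the Wiener space was studied systematically in [MS24]. For log-Lipschitz perturbations of the Gaussian, dimension-free Lipschitz maps exist [FMS24]. For densities that are only bounded above and below, bi-Lipschitz transport already fails on a square [BK98, McM98]. Theorem 1.5 uses the extra source dimensions through a tree coding inspired by Kaufman's map [Kau79].

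Known obstructions to Lipschitz transport include functional inequalities [EKM23], waists [Gro03], and spectral or growth conditions [Ary26, DM26]. The last assertion of Corollary 1.4 is a partial converse to the Bouleau–Hirsch criterion [BH91]; for finite chaos expansions a converse is in [NNP13]. The proof of Theorem 1.3 borrows the viewpoint of metric currents [AK00].

**What remains open.** Theorems 1.3 and 1.5 give a necessary and a sufficient condition, not an intrinsic characterisation of $\mathcal G$. We do not know whether $L(n,\Lambda)$ can be chosen independent of $n$.

## 2 Preliminaries

### 2.1 Extended spaces

We use three facts from [GSV26].

* **(E1)** Every emm-space is isomorphic to $(\mathbb R^\infty,\tau^\infty,\ell_\infty,\mu)$ for some $\mu$ (§3.2).
* **(E2)** If $X$ is the inverse limit of mm-spaces $X_n$, then $\overline{\mathcal P_X}^\square=\overline{\bigcup_n\mathcal P_{X_n}}^\square$. This includes infinite products (§§3.3–3.4).
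* **(E3)** A sequence of mm-spaces $\square$-converges if and only if, after isometric embeddings of the spaces and the limit into $\ell^\infty$, the measures converge weakly (§2.2).

### 2.2 Calculus on the Wiener space

Put $Df=(\partial_if)_i$, $\mathsf q(f,g)=\langle Df,Dg\rangle$ and $\mathsf L=\sum_i(\partial_i^2-x_i\partial_i)$. Then $2\mathsf q(f,g)=\mathsf L(fg)-f\mathsf Lg-g\mathsf Lf$. For a bilinear form we abbreviate $\mathsf q(f)=\mathsf q(f,f)$. The following facts are standard [Bog98, ES93, NP12].

**(W1)** Let $\sigma$ be bounded and positive. A function $f$ is a.e. $1$-Lipschitz for the distance $(\sum_i\sigma_i^2|x_i-y_i|^2)^{1/2}$ if and only if $f\in\mathbb D^{1,2}$ and $\sum_i\sigma_i^{-2}(\partial_if)^2\le1$ a.e. In this case the conditional expectations of $f$ on the first $m$ coordinates have $1$-Lipschitz versions and converge a.e. to $f$.

**(W2)** Let $f\in L^2$ be locally absolutely continuous on almost every line in each coordinate direction, with $\sum_i\|\partial_if\|_2^2<\infty$. Then $f\in\mathbb D^{1,2}$.

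**(W3)** For $f\in\mathbb D^{1,2}$,
$$\operatorname{Var}f\le\mathbb E|Df|^2,\qquad \mathbb E[f^2\log f^2]-\mathbb Ef^2\log\mathbb Ef^2\le2\,\mathbb E|Df|^2 .$$

**(W4)** The $k$-th chaos $H_k=\ker(\mathsf L+k)$ consists of the multiple integrals $I_k(u)$ of symmetric tensors $u\in\ell_2^{\otimes k}$, and $\|I_k(u)\|_2^2=k!\|u\|^2$. On $H_0\oplus\dots\oplus H_k$ all $L^p$-norms with $1\le p<\infty$ are equivalent. The product $I_k(u)I_j(v)$ lies in $H_0\oplus\dots\oplus H_{k+j}$, with top component $I_{k+j}(u\tilde\otimes v)$. Moreover,
$$\mathsf q(I_k(u),I_j(v))=\sum_{r=1}^{\min(k,j)}c_{k,j,r}\,I_{k+j-2r}(u\tilde\otimes_rv).\tag{2.1}$$
Here $\otimes_r$ contracts $r$ indices, the tilde denotes symmetrisation, and the $c_{k,j,r}$ are constants.

**Lemma 2.1.** *Let $X$ be a complete separable metric space and $F:\mathbb W\to X$ an a.e. $1$-Lipschitz map. Then $F$ has a version that is $1$-Lipschitz on a Borel set $\Omega$ with $\gamma(\Omega)=1$ and $\Omega+\ell_2=\Omega$.*

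*Proof.* Embed $X$ isometrically in $\ell^\infty$. Let $F^j_m$ be the Lipschitz conditional expectations of the coordinates $F^j$ given by (W1). Let $\Omega$ consist of the $x$ such that, for every finitely supported rational vector $v$, the limits $\lim_mF_m^j(x+v)$ exist for all $j$ and define a point of $X$. This set is Borel, and it has full measure by quasi-invariance. The $F_m^j$ are $1$-Lipschitz and $X$ is closed, so the defining property extends to all $v\in\ell_2$. The limits give the required version. ∎

## 3 Exact representation of Gaussian pyramids

### 3.1 The ultrapower of the Wiener chaos

Fix a free ultrafilter $\mathcal U$ on $\mathbb N$. Let $\mathbf H_k$ be the Hilbert space of bounded sequences $(f_n)$ in $H_k$, modulo those with $\lim_{\mathcal U}\|f_n\|_2=0$. We write $[f_n]$ for the class of a sequence. Put
$$\mathbf A_k=\mathbf H_0\oplus\dots\oplus\mathbf H_k,\qquad \mathbf A=\bigcup_k\mathbf A_k.$$
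By (W4), termwise multiplication is a continuous bilinear map $\mathbf A_j\times\mathbf A_k\to\mathbf A_{j+k}$. The operations $\mathsf L$ and $\mathsf q$ also act termwise on $\mathbf A$. With $\mathbf E[f_n]:=\lim_{\mathcal U}\mathbb Ef_n$, the inner product is $\mathbf E(fg)$.

Define the closed subspace
$$\mathbf G_k=\{g\in\mathbf H_k:\ \mathbf E(gff')=0\ \text{ for all } f\in\mathbf H_r,\ f'\in\mathbf H_{k-r},\ 0<r<k\}.$$
In particular, $\mathbf G_1=\mathbf H_1$.

**Lemma 3.1.** *If $g\in\mathbf G_k$ and $f\in\mathbf H_j$ with $1\le j\le k$, then $\mathsf q(g,f)$ is the constant $k\,\mathbf E(gf)$.*

*Proof.* Write $g=[I_k(u_n)]$ and $f=[I_j(v_n)]$. For $0<r<k$, let $N_r(u_n)$ be the norm of $u_n$ as an operator from $\ell_2^{\otimes r}$ to $\ell_2^{\otimes(k-r)}$. Since $u_n$ is symmetric, there are symmetric tensors $a_n,b_n$ of norm at most one with $\langle u_n,a_n\otimes b_n\rangle\ge\frac12N_r(u_n)$. By (W4),
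$$k!\,\langle u_n,a_n\otimes b_n\rangle=\mathbb E\big[I_k(u_n)I_r(a_n)I_{k-r}(b_n)\big].$$
The definition of $\mathbf G_k$ therefore gives $\lim_{\mathcal U}N_r(u_n)=0$.

As $\|u_n\otimes_rv_n\|\le N_r(u_n)\|v_n\|$, every term of (2.1) with $r<k$ vanishes in $\mathbf A$. The only other possible term has $r=j=k$ and is constant. Hence $\mathsf q(g,f)$ equals its mean, which is $-\mathbf E(f\mathsf Lg)=k\,\mathbf E(gf)$. ∎

Choose an orthonormal basis of each $\mathbf G_k$, $k\ge1$. Denote their union by $(g_\alpha)_{\alpha\in A}$, with $g_\alpha\in\mathbf G_{k_\alpha}$. We arrange that $\mathbb N\subset A$ and that $g_i$ is the class of the constant sequence $x_i$. The set $A\setminus\mathbb N$ is infinite, because $\mathbf H_1$ is not separable. Fix representatives $g_\alpha=[g_{\alpha,n}]$.

Give $\mathbb R^A$ the product Gaussian measure $\gamma^A$, and set
$$\hat{\mathsf L}=\sum_\alpha k_\alpha(\partial_\alpha^2-x_\alpha\partial_\alpha),\qquad\hat{\mathsf q}(f,g)=\sum_\alpha k_\alpha\,\partial_\alpha f\,\partial_\alpha g .$$
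For a polynomial $P$ in finitely many variables $x_\alpha$, put $P_n=P((g_{\alpha,n})_\alpha)$ and $JP=[P_n]\in\mathbf A$.

**Proposition 3.2.** *For polynomials $P,Q$,*
$$\mathsf LJP=J\hat{\mathsf L}P,\qquad\mathsf q(JP,JQ)=J\hat{\mathsf q}(P,Q),\qquad\mathbf E(JP)=\int P\,d\gamma^A .$$
*The map $J$ extends to a unitary operator $L^2(\gamma^A)\to\bigoplus_k\mathbf H_k$ that sends $\ker(\hat{\mathsf L}+k)$ onto $\mathbf H_k$. Every finite subfamily of $(g_{\alpha,n})_\alpha$ converges in law along $\mathcal U$ to a standard Gaussian vector.*

*Proof.* We have $\mathsf Lg_\alpha=-k_\alpha g_\alpha$, and Lemma 3.1 gives $\mathsf q(g_\alpha,g_\beta)=k_\alpha\delta_{\alpha\beta}$. The first two identities follow by the chain rule.

Each nonconstant Hermite polynomial is an eigenfunction of $-\hat{\mathsf L}$ with a positive integer eigenvalue $k$. Its image under $J$ therefore lies in $\mathbf H_k$ and has mean zero. This proves the third identity. Since $J$ is multiplicative, it is an isometry. Convergence in law follows from the third identity, because a Gaussian vector is determined by its moments.

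It remains to prove surjectivity. Give $x_\alpha$ the degree $k_\alpha$. Let $\mathbf B_k\subset\mathbf A_k$ be the closure of the image of the polynomials of degree at most $k$. Clearly $\mathbf B_0=\mathbf A_0$. Suppose that $\mathbf B_j=\mathbf A_j$ for $j<k$. Then $\mathbf B_k$ contains $\mathbf A_{k-1}$ and $\mathbf G_k$. By continuity of multiplication it also contains $\mathbf H_r\mathbf H_{k-r}$ for $0<r<k$. An element of $\mathbf A_k$ orthogonal to $\mathbf B_k$ thus belongs to $\mathbf G_k$ and is orthogonal to $\mathbf G_k$, so it is zero. Hence $\mathbf B_k=\mathbf A_k$. ∎

### 3.2 Compactness in law

A *weight* is a sequence $a=(a_i)$ of nonnegative numbers that is eventually equal to a constant $a_\infty$. Put $\mathsf q_a(f,g)=\sum_ia_i\partial_if\,\partial_ig$. Let $\mathbb W'$ be a second copy of $\mathbb W$, with gradient $D'$.

**Theorem 3.3.** *Under the assumptions of Theorem 1.2, there are $f^j\in\mathbb D^{1,2}(\mathbb W\times\mathbb W')$ with joint law $\mu$ such that, for every $j$, every weight $a$ and every $2\le p\le\infty$,*
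$$\big\|\mathsf q_a(f^j)+a_\infty|D'f^j|^2\big\|_{L^{p/2}}\le\limsup_n\|\mathsf q_a(f_n^j)\|_{L^{p/2}} .$$

Theorem 1.2 is the case $a\equiv1$, since $\mathbb W\times\mathbb W'\cong\mathbb W$.

*Proof.* *The limit function.* Fix $j$ and drop it from the notation. Let $\pi_k$ be the projection onto $H_k$, and put $\mathbf f_k=[\pi_kf_n]$. The sums $\sum_k(1+k)\|\pi_kf_n\|_2^2$ are bounded in $n$. Hence $f:=J^{-1}(\sum_k\mathbf f_k)$ is well defined, and
$$\mathbb E\,\hat{\mathsf q}(f)=\sum_kk\|\mathbf f_k\|^2<\infty.$$
The same bound gives $\sum_{k>K}\|\pi_kf_n\|_2^2\le C/K$ uniformly in $n$. Therefore, for every polynomial $P$,
$$\lim_{\mathcal U}\|f_n-P_n\|_2=\|f-P\|_2.\tag{3.1}$$

*The law.* Approximate finitely many of the $f^j$ in $L^2$ by polynomials $P^j$. By Proposition 3.2, $(P^j_n)_j$ converges in law to $(P^j)_j$ along $\mathcal U$. By (3.1), $(f_n^j)_j$ then converges in law to $(f^j)_j$ along $\mathcal U$. Thus $(f^j)_j$ has law $\mu$.

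*The gradient bound.* Suppose $a_i=a_\infty$ for $i>m$. Then
$$\mathsf q_a(u,v)=a_\infty\mathsf q(u,v)+\sum_{i\le m}(a_i-a_\infty)\partial_iu\,\partial_iv,$$
and the corresponding generator is
$$\mathsf L_a=a_\infty\mathsf L+\sum_{i\le m}(a_i-a_\infty)(\partial_i^2-x_i\partial_i).$$
Define $\hat{\mathsf q}_a$ and $\hat{\mathsf L}_a$ by the same formulas with $\hat{\mathsf q}$ and $\hat{\mathsf L}$. Since $\partial_iu=\mathsf q(u,x_i)$ and $Jx_i=x_i$, the map $J$ intertwines these operations too.

For polynomials $P,Q$, integration by parts gives
$$\mathbb E[\mathsf q_a(f_n,P_n)Q_n^2]=-\mathbb E\big[f_n\big(Q_n^2\mathsf L_aP_n+\mathsf q_a(Q_n^2,P_n)\big)\big].$$
The factor multiplying $f_n$ on the right represents $J(Q^2\hat{\mathsf L}_aP+\hat{\mathsf q}_a(Q^2,P))$. The $\mathcal U$-limit is therefore $\mathbb E[\hat{\mathsf q}_a(f,P)Q^2]$.

Put $w_P=2\hat{\mathsf q}_a(f,P)-\hat{\mathsf q}_a(P)$ and $C_0=\limsup_n\|\mathsf q_a(f_n)\|_{p/2}$, which we may assume finite. Let $p>2$, and let $r<\infty$ be the exponent conjugate to $p/2$. Multiply the pointwise inequality
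$$2\mathsf q_a(f_n,P_n)-\mathsf q_a(P_n)\le\mathsf q_a(f_n)$$
by $Q_n^2$, integrate and apply Hölder's inequality. The $Q_n$ converge in law along $\mathcal U$ and have bounded moments, so in the limit
$$\mathbb E[w_PQ^2]\le C_0\|Q^2\|_r .$$
Now $w_P\in L^{3/2}$, and polynomials are dense in every $L^t$ with $t<\infty$. The inequality thus extends to all bounded measurable $Q$, which gives $\|w_P^+\|_{p/2}\le C_0$.

Let $P$ run through partial sums of the Hermite expansion of $f$. Then $w_P=\hat{\mathsf q}_a(f)-\hat{\mathsf q}_a(f-P)$ tends to $\hat{\mathsf q}_a(f)$ in $L^1$, so
$$\|\hat{\mathsf q}_a(f)\|_{p/2}\le C_0 .$$
For $p=2$ the same conclusion follows by taking $Q=1$.

Finally, all the $f^j$ depend only on the coordinates in $\mathbb N\cup A'$ for some countably infinite $A'\subset A\setminus\mathbb N$. Take $\mathbb W'=\mathbb R^{A'}$. Since $k_\alpha\ge1$, we have $\hat{\mathsf q}_a(f)\ge\mathsf q_a(f)+a_\infty|D'f|^2$. ∎

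### 3.3 The representation theorem

*Proof of Theorem 1.1.* Assertion 1 is assertion 2 with $\sigma\equiv1$. The statements about equality of pyramids follow by taking $Y$ to be an mm-space. We prove the equivalence in assertion 2.

Each finite subproduct of $X_\sigma\times s\mathbb W$ is a $\square$-limit of finite subproducts of $X_\sigma$: replace the factors of $s\mathbb W$ by distinct unused factors with $\sigma_i$ close to $s$. By (E2), $Y\prec X_\sigma\times s\mathbb W$ therefore implies $\mathcal P_Y\subset\overline{\mathcal P_{X_\sigma}}^\square$.

Conversely, assume this inclusion. By (E1) we may take $Y=(\mathbb R^\infty,\tau^\infty,\ell_\infty,\mu)$. By (E2), its marginal $(\mathbb R^n,\ell_\infty,\mu_n)$ is a $\square$-limit of spaces dominated by finite subproducts of $X_\sigma$. Realise this convergence in $\ell^\infty$ by (E3), and extend the $n$ coordinate functions of the limit to $1$-Lipschitz functions on $\ell^\infty$. By composition we obtain $1$-Lipschitz cylinder functions $f_n^1,\dots,f_n^n$ on $X_\sigma$ whose joint law is within Prokhorov distance $1/n$ of $\mu_n$. Set $f_n^j=0$ for $j>n$. The laws of $(f_n^j)_j$ then converge to $\mu$.

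Rescale the coordinates so that the measure of $X_\sigma$ becomes $\gamma$. Then
$$\sum_i\sigma_i^{-2}(\partial_if_n^j)^2\le1.$$
In particular $|Df_n^j|\le\sup_i\sigma_i$, so the variances are bounded by (W3). Tightness of the laws then bounds the means for each $j$. Theorem 3.3 applies and gives functions $f^j$ with joint law $\mu$.

Fix $0<\theta<s^{-2}$, where $0^{-2}=\infty$. For large $m$ we have $\sigma_i^{-2}\ge\theta$ for all $i>m$. Use the weight $a_i=\sigma_i^{-2}$ for $i\le m$ and $a_i=\theta$ for $i>m$, with $p=\infty$. This gives
$$\sum_{i\le m}\sigma_i^{-2}(\partial_if^j)^2+\theta|D'f^j|^2\le1\quad\text{a.e.}$$
Let $m\to\infty$ and then $\theta\uparrow s^{-2}$. If $s=0$, we get $D'f^j=0$, so $f^j$ does not depend on the second factor. In either case, (W1) shows that each $f^j$ is a.e. $1$-Lipschitz on $X_\sigma\times s\mathbb W$. Intersecting countably many sets of full measure, we see that $(f^j)_j$ witnesses $Y\prec X_\sigma\times s\mathbb W$. ∎

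*Proof of Corollary 1.6.* The marginals belong to $\mathcal G$ by (E3), and the space in question is their inverse limit. Apply (E2) and Theorem 1.1. ∎

**Example 3.4.** Let $0<\sigma_i<1$ and $\sigma_i\to1$. Then $\Gamma^1\in\overline{\mathcal P_{X_\sigma}}^\square$. However, in the rescaled coordinates, every nonconstant a.e. $1$-Lipschitz function on $X_\sigma$ satisfies
$$\operatorname{Var}f\le\mathbb E|Df|^2<\mathbb E\sum_i\sigma_i^{-2}(\partial_if)^2\le1 .$$
Thus $\Gamma^1\notin\mathcal P_{X_\sigma}$, and $\mathcal P_{X_\sigma}$ is not closed.

## 4 Rectifiability

Where a Lipschitz map has maximal rank $k$, the image of a $k$-dimensional slice, counted with signs, is locally unchanged when the slice moves. In infinite dimensions a locally constant quantity could still have only null level sets. The logarithmic Sobolev inequality rules this out in the situation we need.

**Lemma 4.1.** *Let $\varphi:\mathbb W\to[0,1]$ be Borel, and Lipschitz on an $\ell_2$-invariant set of full measure. Let $\Theta:\{\varphi>0\}\to\mathbb R^\infty$ be Borel. Suppose that, on almost every line in each coordinate direction, $\Theta$ is locally constant on $\{\varphi>0\}$. Then $\nu=\Theta_\#(\varphi^2\gamma)$ is purely atomic.*

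*Proof.* For a Borel set $E\subset\mathbb R^\infty$, let $\psi=\varphi\,\mathbf 1_E(\Theta)$, extended by zero where $\varphi=0$. On almost every coordinate line, $\psi$ equals either $\varphi$ or $0$ on each component of $\{\varphi>0\}$. It is therefore Lipschitz on that line. By (W2), $\psi\in\mathbb D^{1,2}$, with $D\psi=D\varphi$ on $\Theta^{-1}(E)$ and $D\psi=0$ a.e. elsewhere. Now (W3) gives
$$\nu(E)\log\frac1{\nu(E)}\le\nu'(E),\qquad\nu':=\Theta_\#\big((2|D\varphi|^2-\varphi^2\log\varphi^2)\gamma\big).$$
The measure $\nu'$ is finite. Suppose that the non-atomic part of $\nu$ has mass $b>0$. Divide it into $N$ sets of mass $b/N$ and sum the inequalities. This gives $b\log(N/b)\le\nu'(\mathbb R^\infty)$ for every $N$, which is impossible. ∎

*Proof of Theorem 1.3.* Rescale so that $L=1$. By Theorem 1.1 there is a measure-preserving a.e. $1$-Lipschitz map $F:\mathbb W\to X$. We take the version given by Lemma 2.1.

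Call a Lipschitz map $\pi:X\to\mathbb R^k$ *nondegenerate* if $D(\pi_1\circ F),\dots,D(\pi_k\circ F)$ are linearly independent on a subset of $F^{-1}(U)$ of positive measure. Such a map exists for $k=1$. Indeed, choose a ball $B(o,r)\subset U$ different from $X$, and put $\pi=(r-\mathsf d(\cdot,o))_+$. Then $\pi\circ F$ is not a.e. constant, and its gradient vanishes a.e. on its zero set.

*Step 1: slices of nonzero degree.* Let $\pi:X\to\mathbb R^k$ be nondegenerate. Some $k\times k$ minor of $D(\pi\circ F)$ is nonzero on a subset of $F^{-1}(U)$ of positive measure. Split off the corresponding coordinates, writing $\mathbb W=\mathbb R^k\times\mathbb W'$, and put $u_y=\pi\circ F(\cdot,y)$. The set $\Omega$ of Lemma 2.1 has the form $\mathbb R^k\times\Omega'$, and we only consider $y\in\Omega'$.

For a set of $y$ of positive measure, $u_y$ has an invertible derivative at some point $x$ with $F(x,y)\in U$. For each such $y$ there are a small closed ball $B$ around $x$ and an open ball $V\ni u_y(x)$, both with rational centre and radius, such that
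$$F(B\times\{y\})\subset U,\qquad u_y(\partial B)\cap\overline V=\emptyset,\qquad\deg(u_y,B,V)\ne0.\tag{4.1}$$
Fix a pair $(B,V)$ for which (4.1) holds on a set $S_0$ of $y$ of positive measure.

For $y\in S_0$, the centre of $V$ is a stable value of $\pi$ on the compact set $F(B\times\{y\})$: by (4.1), every sufficiently close continuous map attains it. A map into $\mathbb R^k$ from a compact metric space of dimension less than $k$ has no stable value [HW41, Ch. VI]. Hence $k\le\dim U$. From now on we choose a nondegenerate $\pi$ with $k$ maximal.

*Step 2: local constancy.* Fix $\chi\in C_c^\infty(V)$ with $\int\chi=1$. Put
$$\varphi(y)=\min\big\{1,\ \operatorname{dist}(F(B\times\{y\}),X\setminus U),\ \operatorname{dist}(u_y(\partial B),V)\big\}.$$
This function is Borel and Lipschitz on $\Omega'$. When $\varphi(y)>0$, define a finite signed measure $T_y$ on $X$ by
$$\int f\,dT_y=\int_Bf(F(x,y))\,\chi(u_y(x))\,\det\nabla u_y(x)\,dx .$$
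It is concentrated on $F(B\times\{y\})$, and $T_y(X)=\deg(u_y,B,V)$.

Let $f$ be bounded and Lipschitz, and put $G=(f\cdot\chi\circ\pi)\circ F$. By maximality of $k$, all $(k+1)\times(k+1)$ minors of $D(G,\pi\circ F)$ vanish a.e. on $F^{-1}(U)$. By Fubini's theorem, the following then holds for almost every coordinate line in $\mathbb W'$. If $I=[y_1,y_2]$ is a segment of that line on which $\varphi>0$, the Jacobian of $(G,\pi\circ F):B\times I\to\mathbb R^{k+1}$ vanishes a.e. Also $G=0$ near $\partial B\times I$. Stokes' formula gives
$$\int f\,dT_{y_2}-\int f\,dT_{y_1}=\pm\int_{B\times I}\det\nabla(G,\pi\circ F)=0 .$$
The formula is valid for Lipschitz maps by mollification, since Jacobians are weak-$*$ continuous under uniform convergence with bounded Lipschitz constants.

*Step 3: many slices have the same image.* Choose bounded Lipschitz functions $f_1=1,f_2,\dots$ that separate finite signed measures on $X$. Put $\Theta(y)=(\int f_i\,dT_y)_i$. By Step 2, Lemma 4.1 applies to $\varphi$ and $\Theta$. Since $\varphi>0$ on $S_0$, there is a set $S\subset S_0$ of positive measure on which $T_y$ equals a fixed measure $T$, and $T(X)\neq0$.

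Fix $y_0\in S$ and let $K=F(B\times\{y_0\})\subset U$. Then $\mathcal H^k(K)<\infty$, and $T$ is concentrated on $K$. Thus $T_y(K)=T(X)\ne0$ for every $y\in S$. By the definition of $T_y$ and Fubini's theorem, the set
$$E=\{(x,y)\in B\times S:\ F(x,y)\in K,\ \det\nabla u_y(x)\ne0\}$$
has positive measure.

If $N\subset K$ is a Borel set with $\mathcal H^k(N)=0$, then $\pi(N)$ is Lebesgue null. The area formula on each slice gives $\gamma(E\cap F^{-1}(N))=0$. So $F_\#(\gamma|_E)$ is a nonzero measure on $K$ that is bounded by $\mathfrak m$ and absolutely continuous with respect to $\mathcal H^k$.

The Lebesgue decomposition $\mathfrak m|_K=\vartheta\mathcal H^k|_K+\mathfrak m^s$ therefore has $\vartheta\ne0$. Let $R$ be the set $\{\vartheta>0\}$ with an $\mathcal H^k$-null carrier of $\mathfrak m^s$ removed. ∎

*Proof of Corollary 1.4.* (1) The measure $\mathfrak m$ is comparable to $\mathcal H^Q$. Topological dimension is at most Hausdorff dimension, so $\dim U\le Q$ and Theorem 1.3 applies. Since $\mathcal H^Q(R)>0$ and $\mathcal H^k(R)<\infty$, we get $Q\le k\le\dim U\le Q$.

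(2) The preceding proof applies to any given $F$, after rescaling. Absolute continuity and $\mathfrak m(R)>0$ force $k=n$. At a point where $F(\cdot,y)$ is differentiable and $u_y$ has an invertible derivative, $\nabla_xF$ is also invertible. Hence the inclusion $X\to\mathbb R^n$ is nondegenerate, which is the assertion about the Malliavin matrix.

Apply Step 1 with this choice of $\pi$. For $y\in S_0$, (4.1) gives $V\subset F(B\times\{y\})\subset U$. Since $F(\cdot,y)$ is $1$-Lipschitz, the preimage in $B$ of a Borel set $N\subset V$ has Lebesgue measure at least $|N|$. Integrating over $S_0$ gives $\mathfrak m(N)\ge c|N|$, with $c>0$ independent of $N$. ∎

## 5 Bounded perturbations

We first show how to redistribute mass inside a cube while fixing its boundary. We then give each cube of a suitable partition the correct mass.

### 5.1 Resampling a cube

**Lemma 5.1.** *Let $p,q$ be probability densities on $Q_0=[-1,1]^n$ with $p\le M$ and $M^{-1}\le q\le M$. There is a $C(n,M)$-Lipschitz Borel map $G:Q_0\times\mathbb W\to Q_0$ such that*
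$$G_\#(p\,dx\otimes\gamma)=q\,dx,\qquad G(x,\omega)=x\quad\text{for }x\in\partial Q_0 .$$

*Proof.* Constants $C$ depend only on $n$ and $M$. Fix $0<\varepsilon\le\frac14$ and a probability density $\rho$ on $Q_0$ with $(2M)^{-1}\le\rho\le2M$. Both will be chosen at the end.

Let $x$ have density $p$. Applying the Gaussian distribution function to the coordinates of $\omega$ produces independent uniform variables $U_1,U_2,\dots\in[0,1]$ and $z\in[-\frac12,\frac12]^n$. It suffices to make $G$ Lipschitz in $(x,z,(U_k))$ for the supremum distance.

*Construction.* We select nested dyadic cubes $Q_0\supset Q_1\supset\cdots$. Given $Q_{k-1}$, divide $[0,1]$ into $2^n$ intervals, one for each child, with lengths proportional to the $\rho$-masses of the children. These lengths are at least $p_0=2^{-n}(2M)^{-2}$. The interval containing $U_k$ selects $Q_k$. Let $V_k\in[0,1]$ be the relative position of $U_k$ in that interval.

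The cubes shrink to a point $\xi$ with density $\rho$. The $V_k$ are independent and uniform, and they are independent of $\xi$. Put
$$d=\frac{1-|x|_\infty}{\varepsilon},\qquad h_0=\min\{1,(2-d)_+\},\qquad h_k=\Big(2^{1-k}-\frac{\min\{V_k,1-V_k\}}{\varepsilon}\Big)_+\quad(k\ge1),$$
and let $h=\sup_{k\ge0}h_k\in[0,1]$. Then
$$\mathbb P(h>0)\le\mathbb P(d<2)+\sum_{k\ge1}2^{2-k}\varepsilon\le C\varepsilon.\tag{5.1}$$

For $t=2^{-k}$, let $A_t$ be the homothety of ratio $t$ from $Q_0$ onto $Q_k$. Interpolate linearly in $t$, and put $A_0\equiv\xi$. Then $A_1$ is the identity. For $t>0$, $A_t(Q_0)\subset Q_0$ is a cube of side $2t$ containing $\xi$. The map $t\mapsto A_t(z)$ is $2$-Lipschitz for $|\cdot|_\infty$. Define
$$G=(1-s)x+sA_h(z),\qquad s=\min\{1,d\}.$$
This equals $x$ when $x\in\partial Q_0$.

*Lipschitz bound.* Take two inputs at distance $\delta$, and mark the second by primes. Put $\delta'=\delta/(p_0\varepsilon)$. Let $j$ be the first level at which the selected cubes differ. For $k<j$ we have $|h_k-h_k'|\le\delta'$.

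Suppose $j<\infty$. An endpoint of each of the two selected intervals lies between $U_j$ and $U_j'$, so $h_j,h_j'\ge2^{1-j}-\delta'$. On the other hand, $h_k,h'_k\le2^{1-j}$ for all $k\ge j$. It follows that $|h-h'|\le\delta'$, and that both $h$ and $h'$ are within $\delta'$ of
$$t=\max\{h,h',2^{1-j}\}.$$
The same is true if $j=\infty$, with $2^{1-j}=0$.

For this $t$ we have $A_t=A_t'$. Hence $|A_h(z)-A'_{h'}(z')|_\infty\le4\delta'+\delta$, and $G$ is $C/\varepsilon$-Lipschitz.

*The law on $\{d<1\}$.* Here $h=1$ and $G=(1-d)x+dz$. This event contributes a measure $\nu$ that does not depend on $\rho$. We claim that $\nu$ has density at most $C\varepsilon$.

If $\frac12\le d<1$, the conditional density of $G$ given $x$ is at most $2^n$, and this event has probability at most $C\varepsilon$.

If $d<\frac12$, fix $z$ and consider the region $|x|_\infty=x_1$. There $G_1=(1-d)(1-\varepsilon d)+dz_1$ depends only on $x_1$, and $\partial_dG_1\le-\frac14$. So $x\mapsto G$ is injective on this region, with Jacobian at least $2^{1-n}/(4\varepsilon)$. The other $2n-1$ regions are treated in the same way, and the claim follows.

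*The law on $\{d\ge1\}$.* Here $G=A_h(z)$. The pair $(d,h)$ is independent of $(\xi,z)$, and its law does not depend on $\rho$. Let $\beta=\mathbb P(d\ge1,h=0)$, and let $\lambda$ be the law of $h$ restricted to $\{d\ge1,h>0\}$. By (5.1), $1-\beta\le C\varepsilon$ and $\lambda$ has mass at most $C\varepsilon$.

Almost every $\xi$ determines its dyadic cubes. For $t>0$, let $\kappa_t(\xi,\cdot)$ be the density of $A_t(z)$ given $\xi$. It is at most $t^{-n}$, and it vanishes outside $\{y:|y-\xi|_\infty\le2t\}$. The operator
$$(Ku)(y)=\int\!\!\int\kappa_t(\xi,y)u(\xi)\,d\xi\,\lambda(dt)$$
is independent of $\rho$. Its norm on $L^\infty(Q_0)$ is at most $4^n\lambda((0,1])\le C\varepsilon$. The density of $G$ is
$$\nu+(\beta+K)\rho .$$

*Choice of $\varepsilon$ and $\rho$.* For $\varepsilon=\varepsilon(n,M)$ small enough, the Neumann series defines
$$\rho=(\beta+K)^{-1}(q-\nu),\qquad\|\rho-q\|_\infty\le C\varepsilon\le(2M)^{-1}.$$
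The operator $\beta+K$ multiplies integrals by $1-\nu(Q_0)$, so $\int\rho=1$. Thus $\rho$ is admissible, and with this choice $G$ has density $q$. ∎

### 5.2 Correcting the masses of the cubes

The next lemma is a variant of Moser's argument [Mos65].

**Lemma 5.2.** *Let $u\in C^\infty(\mathbb R^n)$ satisfy*
$$\int u\,d\gamma_n=0,\qquad M^{-1}\le1+u\le M,\qquad|\nabla u(x)|\le M(1+|x|).$$
*Then a $C(n,M)$-Lipschitz map pushes $\gamma_n$ forward to $(1+u)\gamma_n$.*

*Proof.* Let $\mathsf g$ be the density of $\gamma_n$. For $x\ne0$, put
$$w(x)=x\int_1^\infty(u\mathsf g)(tx)\,t^{n-1}dt.$$
Then $\operatorname{div}w=\int_1^\infty\partial_t\big(t^n(u\mathsf g)(tx)\big)dt=-u\mathsf g$. For $|x|\ge\frac12$ and fixed $a,b\ge0$, we have
$$\int_1^\infty t^a(t^2-1)^be^{-(t^2-1)|x|^2/2}dt\le C|x|^{-2-2b}.$$
Differentiating under the integral, we obtain $|w/\mathsf g|\le C/|x|$ and $|\nabla(w/\mathsf g)|\le C$ for $|x|\ge\frac12$.

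Let $\zeta$ be smooth, equal to $0$ for $|x|\le\frac12$ and to $1$ for $|x|\ge1$. The function $f=\operatorname{div}(\zeta w)+u\mathsf g$ is supported in the unit ball, has integral zero, and satisfies $\|f\|_{C^1}\le C$. Integrating in one variable at a time gives a field $w_0$ supported in $[-1,1]^n$ with $\operatorname{div}w_0=-f$ and $\|w_0\|_{C^1}\le C$.

The field $v=(\zeta w+w_0)/\mathsf g$ then satisfies
$$\operatorname{div}(\mathsf gv)=-u\mathsf g,\qquad|v|\le\frac C{1+|x|},\qquad|\nabla v|\le C.$$
So the fields $v/(1+tu)$, $0\le t\le1$, are uniformly Lipschitz. The densities $(1+tu)\mathsf g$ solve the continuity equation for these fields. The time-one flow is the required map. ∎

*Proof of Theorem 1.5.* Pull $d\mathfrak m'/d\mathfrak m$ back along the map $\Gamma^n\to X$. This reduces the theorem to a measure $\mu$ on $\mathbb R^n$ with $\Lambda^{-1}\gamma_n\le\mu\le\Lambda\gamma_n$.

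Divide the unit cube centred at $m\in\mathbb Z^n$ into equal cubes of side $1/\lceil1+|m|\rceil$. On each resulting cube $Q$, the Gaussian density varies by a factor of at most $C(n)$. Let $\theta_Q\ge0$ be the rescaling to $Q$ of a fixed nonzero bump function supported inside the unit cube. Define $u$ by
$$1+u=\frac1{2\Lambda}+\sum_Qc_Q\theta_Q,\qquad c_Q=\frac{\mu(Q)-\gamma_n(Q)/(2\Lambda)}{\int\theta_Q\,d\gamma_n}.$$
Then $0\le c_Q\le C(n)\Lambda$, and $(1+u)\gamma_n$ gives each $Q$ the mass $\mu(Q)$. Lemma 5.2 applies with $M=M(n,\Lambda)$ and yields a Lipschitz map $T$ with $T_\#\gamma_n=(1+u)\gamma_n$.

Rescale each $Q$ to $Q_0$, and apply Lemma 5.1 to the normalised restrictions of $(1+u)\gamma_n$ and $\mu$. Scaling back gives maps $G_Q:Q\times\mathbb W\to Q$. They are uniformly Lipschitz, because the cubes have side at most one.

Each $G_Q$ fixes $\partial Q$, and the partition is locally finite. The maps therefore glue to a $C(n,\Lambda)$-Lipschitz map $G:\mathbb R^n\times\mathbb W\to\mathbb R^n$. The map $(x,\omega)\mapsto G(T(x),\omega)$ on $\Gamma^n\times\mathbb W\cong\mathbb W$ is Lipschitz and has law $\mu$. ∎

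**Remark 5.3.** The Lipschitz bound in Lemma 5.1 only uses a lower bound on the nonzero interval lengths. Take $n=2$. Replace $\rho$ by the measure $\varsigma$ that splits mass equally among four children at odd levels and among two children at even levels. Then $\varsigma$ is singular and Ahlfors $\frac32$-regular, and the law $\mathfrak m$ of $G$ satisfies $\mathfrak m\ge(1-C\varepsilon)\varsigma$.

Every set $R$ as in Theorem 1.3 is $\varsigma$-null. Any countable union of such sets therefore has $\mathfrak m$-measure at most $C\varepsilon$.

## References

[AK00] L. Ambrosio, B. Kirchheim, *Currents in metric spaces*, Acta Math. 185 (2000).

[Ary26] S. Aryan, *Spectral obstructions to contracting transport maps on curved spaces*, arXiv:2605.24705.

[Bog98] V. I. Bogachev, *Gaussian Measures*, AMS, 1998.

[BH91] N. Bouleau, F. Hirsch, *Dirichlet Forms and Analysis on Wiener Space*, de Gruyter, 1991.

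[BK98] D. Burago, B. Kleiner, *Separated nets in Euclidean space and Jacobians of biLipschitz maps*, Geom. Funct. Anal. 8 (1998).

[CSUY26] S. L. Cacciatori, T. Shioya, P. Ursino, S. Yokota, *Gaussian pyramid limits of high-dimensional classical groups*, arXiv:2612.03419.

[Caf00] L. A. Caffarelli, *Monotonicity properties of optimal transportation and the FKG and related inequalities*, Comm. Math. Phys. 214 (2000).

[DMN17] A. De, E. Mossel, J. Neeman, *Noise stability is computable and approximately low-dimensional*, Proc. CCC 2017.

[DS14] A. De, R. Servedio, *Efficient deterministic approximate counting for low-degree polynomial threshold functions*, Proc. STOC 2014.

[DM26] W. Dudarov, D. Mikulincer, *Geometric obstructions to Lipschitz transport between weighted Hessian CD(κ,∞) manifolds*, arXiv:2606.11085.

[ES93] O. Enchev, D. W. Stroock, *Rademacher's theorem for Wiener functionals*, Ann. Probab. 21 (1993).

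[EKM23] S. Esaki, D. Kazukawa, A. Mitsuishi, *Invariants for Gromov's pyramids and their applications*, arXiv:2308.01620.

[FMS24] M. Fathi, D. Mikulincer, Y. Shenfeld, *Transportation onto log-Lipschitz perturbations*, Calc. Var. Partial Differential Equations 63 (2024).

[GSV26] N. Gigli, K. Suzuki, S. Vincini, *Pyramids and extended metric measure spaces*, arXiv:2607.26626.

[Gro99] M. Gromov, *Metric Structures for Riemannian and Non-Riemannian Spaces*, Birkhäuser, 1999.

[Gro03] M. Gromov, *Isoperimetry of waists and concentration of maps*, Geom. Funct. Anal. 13 (2003).

[HMP24] R. Herry, D. Malicet, G. Poly, *Limit distributions for polynomials with independent and identically distributed entries*, preprint, 2024.

[HS87] R. Holley, D. Stroock, *Logarithmic Sobolev inequalities and stochastic Ising models*, J. Stat. Phys. 46 (1987).

[HW41] W. Hurewicz, H. Wallman, *Dimension Theory*, Princeton University Press, 1941.

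[Kau79] R. Kaufman, *A singular map of a cube onto a square*, J. Differential Geom. 14 (1979).

[KS20] D. Kazukawa, T. Shioya, *High-dimensional ellipsoids converge to Gaussian spaces*, arXiv:2003.05105.

[MTW13] J. M. Mackay, J. T. Tyson, K. Wildrick, *Modulus and Poincaré inequalities on non-self-similar Sierpiński carpets*, Geom. Funct. Anal. 23 (2013).

[McM98] C. T. McMullen, *Lipschitz maps and nets in Euclidean space*, Geom. Funct. Anal. 8 (1998).

[MS24] D. Mikulincer, Y. Shenfeld, *The Brownian transport map*, Probab. Theory Related Fields 190 (2024).

[Mos65] J. Moser, *On the volume elements on a manifold*, Trans. Amer. Math. Soc. 120 (1965).

[NNP13] I. Nourdin, D. Nualart, G. Poly, *Absolute continuity and convergence of densities for random vectors on Wiener chaos*, Electron. J. Probab. 18 (2013).

[NP12] I. Nourdin, G. Peccati, *Normal Approximations with Malliavin Calculus*, Cambridge University Press, 2012.

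[NuP05] D. Nualart, G. Peccati, *Central limit theorems for sequences of multiple stochastic integrals*, Ann. Probab. 33 (2005).

[Sh16] T. Shioya, *Metric Measure Geometry*, EMS, 2016.

[Shi17] T. Shioya, *Metric measure limits of spheres and complex projective spaces*, in *Measure Theory in Non-Smooth Spaces*, de Gruyter, 2017; arXiv:1402.0611.
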